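# Entropy-Adaptive Frequency Estimation under Fully Oblivious Differential Privacy with Trusted Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

FODP (Fully Oblivious Differential Privacy) requires the output, memory trace, and instruction trace of a program to be jointly private. It allows a budget $\epsilon_I$ against the server that exceeds the budget $\epsilon_E$ of the published output. In existing FODP algorithms for frequency estimation, the traces do not depend on the data, and a larger $\epsilon_I$ only saves padding. We ask how much runtime the permitted leakage can save.

We show that the answer is an entropy. For $n$ users and $d\le n^{1-\Omega(1)}$ items with frequencies $f_j$, we give an algorithm with pure FODP, the accuracy of the central geometric mechanism, and expected runtime
$$O\Big(n+n\sum_j f_j\ln\Big(1+\frac{1+\epsilon_I}{e^{\epsilon_I}f_j}\Big)\Big)\qquad(\text{for }1/\ln n\le\epsilon_E\le1).$$
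Even at $\epsilon_I=\epsilon_E$, this replaces the factor $\log d$ of the known bound by the entropy of the data. We prove a matching lower bound, for every input distribution and every $\epsilon_I$, against all algorithms that count by moving and adding counters. In this class, FODP can be $\Theta(\log n)$ times faster than full obliviousness, and linear time on all inputs is possible if and only if $\epsilon_I\ge\ln d+\ln\ln d-O(1)$.

## 1 Introduction

A TEE (Trusted Execution Environment) lets an untrusted server run a DP (Differential Privacy) algorithm on data that it cannot read. The server can still observe which addresses and instructions the algorithm uses. Murakami, Sei, and Eriguchi [1] therefore introduced FODP, which applies the DP inequality to the output and these traces together. Their system has two budgets: $\epsilon_E$ against anyone who sees the published estimate, and $\epsilon_I\ge\epsilon_E$ against the server.

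**Runtime Issue.** The frequency estimators of [1] add dummy values, hide their number with bots ($\bot$), and run an oblivious shuffle, which dominates the runtime. One of them, FOLNF\*, spends the gap $\epsilon_I-\epsilon_E$ on speed. In one reported setting, raising $\epsilon_I$ from 1 to 5 reduces the estimated runtime from 14 hours to 9.

This saving comes from using fewer bots. All $n$ inputs are still shuffled, and the distribution of the traces is the same for every database. FODP allows more, since the traces may depend on the data. This leads to our question: *for given data and a given $\epsilon_I$, how fast can accurate frequency estimation be under FODP?*

### 1.1 Our Approaches

For a distribution $\mathbf f$ on $[d]$, let
$$H_K(\mathbf f)=\sum_{j:f_j>0}f_j\ln\Big(1+\frac1{Kf_j}\Big),\qquad K(\epsilon)=\frac{e^\epsilon}{1+\epsilon}.\tag{1}$$
We call $H_K$ the *discounted entropy*. For $K=1$, it is within $\ln2$ of the Shannon entropy. We show that the cost per user is of order $1+H_{K(\epsilon_I)}$.

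Our algorithm leaks in two ways. First, it spends $\epsilon_I-\epsilon_E$ on a locally private hash of each input and uses that hash as a memory address. Equal inputs then tend to lie close together. Second, it spends a budget of $n^{-\Omega(1)}$ to learn how quickly each part of the array shrinks when equal inputs are merged. It then does only as much oblivious sorting as that rate requires.

**Our Contributions.**

- We give an algorithm with pure $\epsilon_E$-DP, pure $\epsilon_I$-FODP, and at most $1+o(1)$ times the $l_2$ loss of the geometric mechanism. Its expected runtime is $O(n(1+H_{K(\epsilon_I-\epsilon_E)}(\mathbf f)))$ on every database (Theorems 2–4). A variant with $\delta>0$ handles large domains (Theorem 5).
- We prove a matching lower bound for counting algorithms (Definition 1), even if they know the input distribution and use $\delta>0$. With $r$ words of private memory, the optimal number of memory accesses on inputs drawn from $\mathbf p$ is $\Theta(n(1+H_{K(\epsilon_I)}(\mathbf p)/\log r))$ (Corollary 1).
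- Within this class, we separate FODP from full obliviousness by a factor $\Theta(\log n)$, already at $\epsilon_I=\epsilon_E$ (Corollary 2).

Appendix A contains all proofs.

**Technical Novelty.** The usual way to adapt to data is to release noisy sizes of intermediate arrays. However, linear-time oblivious compaction does not preserve order, so one changed input can change many later merges. We instead release bounds on these sizes that hold for every order and have low sensitivity.

Pure privacy raises a second difficulty. With $\delta=0$, a counting algorithm that never loses an input cannot adapt at all (Corollary 2). We confine all possible loss to a single step and make it rare enough to be hidden by the output noise.

**Comparison with Other Algorithms.** The table counts word operations for $d\le n^{1-\Omega(1)}$. All rows have central-model accuracy.

| Algorithm | $\delta_I$ | Runtime |
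|---|---|---|
| Linear-scan histogram [1] | $0$ | $O(nd)$ |
| FOLNF, FOLNF\* without sampling [1] | $>0$ | $O(\bar n\log^2\bar n)$, for $\bar n\ge n$ shuffled values |
| Oblivious sort and scan [2] | $0$ | $O(n\log n)$ |
| Short-key sort [14, 16] and scan | $0$ | $O(n\log d)$ |
| This work | $0$ | $O(n(1+H_{K(\epsilon_I-\epsilon_E)}(\mathbf f)))$ |

Our results are asymptotic. They use primitives with large constants, and we make no claim about practical speed. Unlike an augmented shuffler, our algorithm compares input values inside the TEE.

## 2 Related Work

**Private Access Patterns.** Allen et al. [2] compute a DP histogram with $O(n\log n/\log\log n)$ external accesses, using polylogarithmic private memory and $\delta>0$. In their model, our bound is never worse, is better whenever the entropy is $o(\log n)$, and has $\delta=0$.

Differential obliviousness is known to be cheaper than obliviousness for other tasks, including stable sorting of short keys [3] and priority queues [8]. DP padding and resizing appear in [4, 5, 6], and grouping based on a private distinct count appears in [7]. We know of no earlier private histogram algorithm whose runtime adapts to the entropy.

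The trade-off between budget and overhead has been studied for RAM [9, 10]. The lower bound closest to ours is that of Patel, Persiano, and Yeo [9]. They prove overhead $\Omega(\log_r(N/e^\epsilon))$ for pure DP access to $N$ indivisible records, and they obtain constant overhead at $\epsilon=\Theta(\log N)$. Like theirs, our proof counts the executions consistent with one trace, following Goldreich and Ostrovsky [11]. Our bound also allows merging and $\delta>0$, and it is matched for every distribution and budget.

**Oblivious and Adaptive Sorting.** Oblivious sorting is faster when there are few distinct keys [15, 16]. This does not capture skew: Zipf data with exponent above 1 can have $n^{\Omega(1)}$ distinct keys and constant entropy. Without privacy, entropy bounds for sorting multisets are due to Munro and Spira [19]. We borrow doubly exponential block sizes from instance-optimal geometric algorithms [20].

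**Tools from DP.** Our addresses use the local hashing of Wang et al. [21], with different parameters. Kairouz, Oh, and Viswanath [22] study the maximum mutual information under pure local DP; Theorem 1 is a related explicit bound that also allows $\delta>0$. Removing a small $\delta$ by mixing with a uniform output is a known technique; see Balcer and Vadhan [23].

## 3 Preliminaries

### 3.1 Basic Notations

The database is $\mathbf x=(x_1,\dots,x_n)\in[d]^n$, and $f_j$ is the fraction of users who hold item $j$. The $l_2$ loss of an estimate $\hat{\mathbf f}$ is $\mathbb E\sum_j(\hat f_j-f_j)^2$. Shannon entropy $H$ and mutual information are in nats. We write $v_+=\max\{v,0\}$, $\ln_+v=(\ln v)_+$, and $\mathrm{clip}(v;M)=\min\{v_+,M\}$.

### 3.2 DP and FODP

An algorithm $\mathcal R$ provides $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal R(\mathbf x)\in O]\le e^\epsilon\Pr[\mathcal R(\mathbf x')\in O]+\delta$$
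for all events $O$ and all $\mathbf x,\mathbf x'$ that differ in one entry. The case $n=1$ is LDP (Local DP). We omit $\delta$ when it is zero, and we use basic adaptive composition [26].

The *memory trace* of an execution lists the address and type (read or write) of each access. The *instruction trace* lists the executed instructions. An algorithm provides $(\epsilon,\delta)$-FODP [1] if the inequality above holds for all events concerning the output and both traces. It is *robust against collusion with users* if its guarantees persist when the adversary also receives the other users' messages.

Let $\mathrm{Geo}(a)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-a|z|}$. Adding independent $\mathrm{Geo}(\epsilon/s)$ noise to an integer vector of $l_1$ sensitivity $s$ provides $\epsilon$-DP [24]. For $Z\sim\mathrm{Geo}(a)$ and $t\ge0$,
$$\Pr[Z\ge t]\le e^{-at},\qquad\mathbb E Z_+\le\frac1a,\qquad\mathbb V[Z]=\frac1{2\sinh^2(a/2)}\le\frac2{a^2}.\tag{2}$$

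### 3.3 Fully Oblivious Primitives

An array cell holds either $\bot$ or a *record* $(j,v)$, where $j$ is an item and $v$ is a count. We use two deterministic primitives whose traces depend only on the location and length $m$ of the array. Both move records as whole objects.

- `OSORT` sorts by item, with bots last, in time $O(m\log m)$ [12].
- `OCOMPACT` moves all records in front of all bots, in unspecified order, in time $O(m)$ [14].

The cited results fix the memory trace. The instruction trace can also be fixed at a constant-factor cost: in each step, evaluate every instruction of the program and keep the relevant result by conditional moves.

`MERGE` runs `OSORT`, adds up the counts of equal items in one scan while turning the emptied cells into bots, and runs `OSORT` again. It leaves one record per item, in increasing order, followed by bots.

## 4 Discounted Entropy

### 4.1 Assumptions

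**System and Threat Model.** These are as in [1]. Users send their inputs to the TEE without noise. The server sees the output and both traces. The TEE is a word RAM with $O(1)$ registers and $\Theta(\log n+\log d)$-bit words. As in [1], arithmetic, comparisons, conditional swaps, and draws from Bernoulli, uniform, and geometric distributions are idealized as exact oblivious primitives. Each has unit cost.

**Cost of Sorting.** We state the upper bound for any deterministic oblivious sorter that costs $O(m\,\varphi(\log_2m))$ on $m\ge2$ cells. Here $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\varphi(1)\ge1$. In particular,
$$\varphi(at)\le a\varphi(t)\qquad(a\ge1).\tag{3}$$
The main case is $\varphi(t)=t$.

In the model of [2], there are $r$ words of private memory, and only accesses to the remaining memory are charged. We may then take $\varphi(t)=1+t/\log_2r$, because $m$ values can be sorted by a network of $O(1+\log m/\log r)$ layers of $r$-input sorters [13].

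### 4.2 Basic Properties

**Lemma 1.** *Let $1\le K\le K'$.*

1. *$H_K(\mathbf f)$ is concave in $\mathbf f$.*
2. *$H_{K'}(\mathbf f)\le H_K(\mathbf f)\le H_{K'}(\mathbf f)+\ln(K'/K)$.*
3. *$H_K(\mathbf f)\le\ln(1+d/K)$, with equality for the uniform distribution.*
4. *$H(\mathbf f)\le H_1(\mathbf f)\le H(\mathbf f)+\ln2$.*

### 4.3 Relationship with LDP

A private observation must leave about $H_{K(\epsilon)}$ nats of uncertainty about an input.

**Theorem 1.** *Let $X$ have distribution $\mathbf p$ on $[d]$, and let the discrete variable $Y$ be the output of an $(\epsilon,\delta)$-LDP algorithm on $X$. Then*
$$H(X\mid Y)\ge H_{K(\epsilon)}(\mathbf p)-4-2\delta\ln d.$$

## 5 Our FODP Algorithm

### 5.1 Overview

**Technical Motivation.** Suppose that an array of $W$ cells contains item $j$ exactly $h_j$ times. If we cut it into blocks of $B$ cells and apply `MERGE` to each block, then at most $\sum_j\min\{h_j,W/B\}$ records survive, whatever their order. We can compact the survivors and repeat with blocks of $B^2$ cells. Item $j$ contributes little once $B$ passes $W/h_j$, so its total cost is about $h_j\log(W/h_j)$.

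**Algorithm Overview.** We group the inputs by their private addresses and cut the array into segments. We compress each segment as above, with array lengths predicted from a small sample. A wrong prediction only leaves some records unmerged. Finally, we sort the remaining records together and add noise.

**Parameters.** Fix a constant $c\in(0,1)$. Throughout, $n$ is sufficiently large in terms of $c$, and hidden constants may depend on $c$. We assume $1/\ln n\le\epsilon_E\le\ln n$ and $\epsilon_I\ge\epsilon_E$. Except in Section 6.2, we assume $2\le d\le n^{1-c}$.

Let $L$ be the largest power of two with $2^L\le n^{c/2}$, and set
$$W=2^L,\qquad N=W\lceil n/W\rceil,\qquad\eta=W^{-1/2},\qquad\alpha=\epsilon_E-3\eta,$$
$$\Delta=\epsilon_I-\epsilon_E,\qquad\rho=\frac1{1+\Delta},\qquad b=\big\lfloor\min\{K(\Delta),n^{1-c}\}\big\rfloor.$$
Then $n^{c/4}<W\le n^{c/2}$, $L=\Theta(\log n)$, and $b\ge1$.

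The block sizes double the sorting cost per record at each level. Let $B_0=2$ and write $\varphi_k=\varphi(\log_2B_k)$. Let $B_{k+1}$ be the least power of two $B\le\sqrt W$ with $\varphi(\log_2B)\ge2\varphi_k$. The sequence ends at $B_\ell$ when no such $B$ exists. For $\varphi(t)=t$, we have $B_k=2^{2^k}$.

### 5.2 Compressing a Segment

> **Algorithm 1:** `COMPRESS`$(A)$, where $A$ has $W$ cells, each $\bot$ or of the form $(j,1)$.
>
> 1. Put each position into a set $I$ independently with probability $1/L$. Copy these cells and apply `MERGE` to the copy. Let $\hat h_j$ be the count of item $j$ in the copy.
> 2. Set $w_0=W$. For $k=0,\dots,\ell-1$:
>    - compute $V_k=\sum_j\min\{\hat h_j,W/(LB_k)\}$ by scanning the copy;
>    - draw $Z_k\sim\mathrm{Geo}(\eta/L)$ and set $w_{k+1}=\mathrm{clip}\big(2L(V_k+Z_k)+W/L;\ w_k\big)$.
> 3. For $k=0,\dots,\ell$:
>    - cut the first $w_k$ cells of $A$ into blocks of $B_k$ cells (the last may be shorter), and apply `MERGE` to each block;
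>    - apply `OCOMPACT` to the first $w_k$ cells of $A$.

Let $h_j$ be the initial number of copies of item $j$ in $A$. Define the entropy of the segment as
$$\Phi(A)=\frac1W\sum_{j:h_j>0}h_j\ln\frac W{h_j}.$$

**Lemma 2.** *Algorithm 1 has the following properties.*

1. *It always preserves the total count of each item.*
2. *Its traces are determined by its* plan *$(I,w_1,\dots,w_\ell)$. The plan provides $\eta$-DP with respect to changing the item in one cell.*
3. *Let $S_A$ be the number of records left in $A$. Both the expected cost and $\varphi(L)\,\mathbb E S_A$ are $O(W\varphi(1+\Phi(A)))$.*

### 5.3 The Whole Algorithm

**Algorithm.** In steps 1, 4, and 6, both alternatives are computed and one is selected by a conditional swap.

> **Algorithm 2:** Frequency estimation on $\mathbf x\in[d]^n$.
>
> 1. Draw $g:[d]\to[b]$ from a universal hash family, so that distinct items collide with probability at most $1/b$. Independently for each $i$, let the *address* $y_i$ be uniform on $[b]$ with probability $\rho$, and $g(x_i)$ otherwise.
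> 2. Arrange the records $(x_i,1)$ by address with an ordinary, non-oblivious counting sort. Pad with bots to length $N$.
> 3. Cut the array into segments of $W$ cells and apply `COMPRESS` to each. Count the number $S$ of remaining records.
> 4. Draw $Z\sim\mathrm{Geo}(\eta/W)$ and set $m_0=\mathrm{clip}(S+Z+\lceil n/L\rceil;N)$. Draw $\zeta\sim\mathrm{Ber}(n^{-3})$. Let $m=m_0$ if $\zeta=0$, and let $m$ be uniform on $\{0,\dots,N\}$ otherwise.
> 5. Apply `OCOMPACT` to the whole array and keep its first $m$ cells. Append $(1,0),\dots,(d,0)$ and apply `MERGE`. Cell $j\le d$ now holds a record $(j,c_j)$.
> 6. Independently for each $j$, draw $Z'_j\sim\mathrm{Geo}(\alpha/2)$. Let $o_j=\mathrm{clip}(c_j+Z'_j;n)$ if $\zeta=0$, and let $o_j$ be uniform on $\{0,\dots,n\}$ otherwise. Output $\hat{\mathbf f}=\mathbf o/n$.

**Privacy and Robustness.** Step 5 is the only step that can discard records. The bit $\zeta$ hides this rare event.

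**Theorem 2.** *Algorithm 2 provides $\epsilon_E$-DP and $\epsilon_I$-FODP, and it is robust against collusion with users.*

**Accuracy.** A record sent to a random address is still counted correctly. The local randomization therefore costs time but not accuracy.

**Theorem 3.** *The $l_2$ loss of Algorithm 2 is at most $(1+o(1))\,\sigma^2d/n^2$, where $\sigma^2\le8/\epsilon_E^2$ is the variance of $\mathrm{Geo}(\epsilon_E/2)$.*

## 6 Efficiency of Our FODP Algorithm

### 6.1 Efficiency Analysis

The addresses reduce the entropy of a typical segment to the discounted entropy of the data.

**Lemma 3.** *Let $\bar\Phi$ be the average of $\Phi(A)$ over the segments of step 3, before compression. Then $\mathbb E\bar\Phi\le H_b(\mathbf f)+3$.*

**Theorem 4.** *On every database, the expected cost of Algorithm 2 is*
$$O\big(n\,\varphi(1+H_{K(\Delta)}(\mathbf f))\big).$$
*In particular, with $O(1)$ registers its expected runtime is $O(n(1+H_{K(\Delta)}(\mathbf f)))$.*

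### 6.2 Large-Domain Data

For arbitrary $d$, we finish with the stability histogram [25]. Fix $\zeta=0$ and append nothing in step 5. Replace each resulting count $c_j$ by $\mathrm{clip}(c_j+Z'_j;n)$. Turn the record into a bot if this value is at most $\theta=\lceil(2/\alpha)\ln(4/\delta)\rceil$. Then apply `OSORT` and output the remaining records.

**Theorem 5.** *Let $\exp(-n^{1-c})\le\delta<1$. For every $d$, this variant provides $(\epsilon_E,\delta)$-DP and $(\epsilon_I,\delta)$-FODP. Its output is within total variation distance $\exp(-n^{1-c})$ of the stability histogram of the exact counts. Its expected cost is $O(n\,\varphi(1+H_b(\mathbf f)))$.*

## 7 Optimality

### 7.1 Counting Algorithms

Our lower bound holds in a version of the balls-and-bins model [11] that allows counters to be copied and added. We treat private memory as $r\ge2$ registers.

**Definition 1 (Counting algorithm).** An algorithm with fixed, distinct input and output cells is a *counting algorithm* if, in each execution, every register and memory cell carries a set of users according to the following rules.

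- Initially, input cell $i$ carries $\{i\}$, and all other sets are empty.
- A read copies the set of a cell to a register. A write copies the set of a register to a cell.
- Between accesses, the set of any register may be replaced, any number of times, by a union of zero or more register sets.
- At the end, output cell $j$ carries a set $C_j\subseteq\{i:x_i=j\}$.

The number of *lost users* is $\Lambda=n-\sum_j|C_j|$.

A set lists the users who are counted in the value at that location. All other computation is unrestricted, and the choices above may depend on the entire input.

The class contains linear-scan and sort-based histograms, and Algorithm 2 with the primitives of [12, 13, 14]. It also contains the three small-domain algorithms of [1], together with the server's counting step. Accuracy forces few lost users. If $n\hat f_j$ is $|C_j|$ plus zero-mean noise and the $l_2$ loss is $O(d/(\epsilon_En)^2)$, then Cauchy–Schwarz applied to the biases gives $\mathbb E\Lambda=O(d/\epsilon_E)$.

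**Remark.** The model excludes algorithms that pack the counters of several items into a word or encode them jointly, and we prove nothing about these. Unrestricted lower bounds for offline oblivious computation face a circuit-complexity barrier [17]. The network coding conjecture, on which conditional bounds such as that of [16] rested, has been refuted; see [18]. Any faster deterministic oblivious sorter carries over to our algorithm through $\varphi$.

### 7.2 Lower Bound

**Lemma 4.** *For a fixed memory trace with $T$ accesses, a counting algorithm can produce at most $(r+1)^T$ different tuples $(C_1,\dots,C_d)$.*

**Theorem 6.** *Suppose that the memory trace of a counting algorithm provides $(\epsilon,\delta)$-DP. On inputs drawn i.i.d. from any distribution $\mathbf p$, its number $T$ of accesses satisfies $\mathbb ET\ge n-\mathbb E\Lambda$ and*
$$\ln(r+1)\cdot\mathbb ET\ \ge\ n\big(H_{K(\epsilon)}(\mathbf p)-4-2\delta\ln d\big)-\mathbb E\Lambda\cdot\ln d.$$

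**Corollary 1.** *Let $\epsilon_E\le1$ and $\delta_I\le1/\ln n$, and let $r$ be at least a sufficiently large constant. Consider $(\epsilon_I,\delta_I)$-FODP counting algorithms with $\mathbb E\Lambda\le n/\ln n$. For every $\mathbf p$, their minimum expected number of accesses on i.i.d. inputs from $\mathbf p$ is*
$$\Theta\Big(n\Big(1+\frac{H_{K(\epsilon_I)}(\mathbf p)}{\log r}\Big)\Big).$$
*Algorithm 2 attains this bound with $\delta_I=0$ and without knowing $\mathbf p$. For $r=O(1)$, the same bound holds for the runtime, and the optimal expected runtime on worst-case inputs is*
$$\Theta\big(n+n\,(\ln d-\epsilon_I+\ln(1+\epsilon_I))_+\big).$$

The last expression is $O(n)$ exactly when $\epsilon_I\ge\ln d+\ln\ln d-O(1)$. On uniform data, any budget $\epsilon_I\le0.99\ln d$ saves only a constant factor. On skewed data, a vanishing part of the budget can save a logarithmic factor. For example, if $p_j\propto j^{-s}$ for a constant $s>1$, then $H(\mathbf p)=O(1)$, and Algorithm 2 takes expected time $O(n)$ at $\epsilon_I=\epsilon_E$. The next corollary shows that the two stricter notions require $\Omega(n\log n)$ on the same data when $d=n^{\Omega(1)}$.

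**Corollary 2.** *Let $r=O(1)$. A counting algorithm takes expected time $\Omega(n\log d)$ on every input in each of the following cases.*

1. *Its trace distribution is independent of the input, and $\mathbb E\Lambda\le n/\ln n$ on every input.*
2. *Its trace provides pure $\epsilon$-DP for some finite $\epsilon$, and $\Lambda=0$ in every execution.*

## 8 Conclusion

We determined, up to constant factors and among counting algorithms, the runtime of FODP frequency estimation as a function of the input distribution and the internal budget. Open problems include a pure version for $d$ close to or above $n$, an implementation with small constants, and lower bounds that allow coded counters.

## References

[1] T. Murakami, Y. Sei, R. Eriguchi. Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors. USENIX Security, 2026. arXiv:2606.09402.

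[2] J. Allen, B. Ding, J. Kulkarni, H. Nori, O. Ohrimenko, S. Yekhanin. An algorithmic framework for differentially private data analysis on trusted processors. NeurIPS, 2019.

[3] T-H. H. Chan, K.-M. Chung, B. Maggs, E. Shi. Foundations of differentially oblivious algorithms. SODA, 2019.

[4] S. Mazloom, S. D. Gordon. Secure computation with differentially private access patterns. CCS, 2018.

[5] J. Bater, X. He, W. Ehrich, A. Machanavajjhala, J. Rogers. Shrinkwrap: Efficient SQL query processing in differentially private data federations. PVLDB, 2018.

[6] J. Bell-Clark, A. Cheu, A. Gascon, J. Katz. Hardening confidential federated compute against side-channel attacks. arXiv:2603.21469.

[7] L. Qin, R. Jayaram, E. Shi, Z. Song, D. Zhuo, S. Chu. Adore: Differentially oblivious relational database operators. PVLDB, 2022.

[8] Z. Guo, C. Hong, Z. Li. Differentially oblivious priority queues with sublogarithmic cost. arXiv:2611.04776.

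[9] S. Patel, G. Persiano, K. Yeo. What storage access privacy is achievable with small overhead? PODS, 2019.

[10] S. Wagh, P. Cuff, P. Mittal. Differentially private oblivious RAM. PoPETs, 2018.

[11] O. Goldreich, R. Ostrovsky. Software protection and simulation on oblivious RAMs. JACM, 1996.

[12] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. STOC, 1983.

[13] V. Chvátal. Lecture notes on the new AKS sorting network. Rutgers University technical report, 1992.

[14] G. Asharov, I. Komargodski, W.-K. Lin, K. Nayak, E. Peserico, E. Shi. OptORAMa: Optimal oblivious RAM. EUROCRYPT, 2020.

[15] W.-K. Lin, E. Shi, T. Xie. Can we overcome the $n\log n$ barrier for oblivious sorting? SODA, 2019.

[16] G. Asharov, W.-K. Lin, E. Shi. Sorting short keys in circuits of size $o(n\log n)$. SODA, 2021.

[17] E. Boyle, M. Naor. Is there an oblivious RAM lower bound? ITCS, 2016.

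[18] B. Li, Z. Li, S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079.

[19] J. I. Munro, P. M. Spira. Sorting and searching in multisets. SICOMP, 1976.

[20] P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. JACM, 2017.

[21] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

[22] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[23] V. Balcer, S. Vadhan. Differential privacy on finite computers. Journal of Privacy and Confidentiality, 2019.

[24] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. SICOMP, 2012.

[25] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. JMLR, 2019.

[26] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.

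## A Proofs of Statements

### A.1 Proof of Lemma 1

The function $t\mapsto t\ln(1+a/t)$ has second derivative $-a^2/(t(t+a)^2)$ and tends to $0$ at $0$. This gives part 1. Part 2 follows from
$$1+\frac1{K't}\le1+\frac1{Kt}\le\frac{K'}K\Big(1+\frac1{K't}\Big).$$
Part 3 follows from part 1 and symmetry. Part 4 follows from $1/t\le1+1/t\le2/t$ for $0<t\le1$. ∎

### A.2 Proof of Theorem 1

Write $K=K(\epsilon)\ge1$.

**Mutual Information.** We first prove that, for every $\mathbf p$,
$$I(X;Y)\le\ln K+2+2\delta\ln d.\tag{4}$$
For $y$ of positive probability and $j$ in the support of $\mathbf p$, put
$$R_y(j)=\frac{\Pr[Y=y\mid X=j]}{\Pr[Y=y]}\le\frac1{p_j}.$$
Let $J\sim\mathbf p$. Then $I(X;Y)\le\sum_y\Pr[Y=y]\,\mathbb E[R_y(J)\ln_+R_y(J)]$.

Fix $y$, write $R=R_y(J)$, and let $M=M_y$ be a median of $R$. Since $\mathbb ER=1$, we have $M\le2$. Split $R=R_1+R_2+R_3$, where
$$R_1=\min\{R,M\},\qquad R_3=(R-e^\epsilon M)_+,\qquad0\le R_2\le e^\epsilon M.$$
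If $M=0$, then $R_1=R_2=0$. Otherwise, put $a=M/2\in(0,1]$. Then $\mathbb ER_1\ge a$, so $\mathbb ER_2\le1-a$. Using $\ln_+v\le v/e$,
$$R_1\ln_+R\le\frac{2R}e,$$
$$R_2\ln_+R\le R_2\ln_+(e^\epsilon M)+R_2\ln_+\frac R{e^\epsilon M}\le R_2\ln_+(2ae^\epsilon)+\frac Re.$$
The inequality $\ln v\le v-1$ gives $\ln a-a(1+\epsilon)\le-1-\ln(1+\epsilon)$ and $a-a\ln a\le1$. Hence
$$(1-a)(\epsilon+\ln a)=\epsilon+\big(\ln a-a(1+\epsilon)\big)+(a-a\ln a)\le\ln K.$$
It follows that
$$\mathbb E[(R_1+R_2)\ln_+R]\le\ln K+\ln2+3/e\le\ln K+2.$$

For $R_3$, recall that $R_y(J)\le M_y$ with probability at least $1/2$. Thus, for each $j$,
$$\sum_y\Pr[Y=y]\big(R_y(j)-e^\epsilon M_y\big)_+\le2\sum_{j'}p_{j'}\sum_y\big(\Pr[y\mid j]-e^\epsilon\Pr[y\mid j']\big)_+\le2\delta,$$
where the last step is $(\epsilon,\delta)$-LDP. Since $\ln_+R_y(j)\le\ln(1/p_j)$, the total contribution of $R_3$ is at most $2\delta H(\mathbf p)\le2\delta\ln d$. This proves (4).

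**Conditional Entropy.** Let $G=\{j:0<p_j\le1/K\}$ and $\mu=\Pr[X\in G]$. As $\ln(1+v)\le\ln2+\ln_+v$,
$$H_K(\mathbf p)\le\ln2+\sum_{j\in G}p_j\ln\frac1{Kp_j}.$$
If $\mu=0$, the theorem follows. Otherwise, apply (4) to $X$ conditioned on $X\in G$:
$$\begin{aligned}H(X\mid Y)&\ge\mu\,H(X\mid Y,\,X\in G)\\&\ge\sum_{j\in G}p_j\ln\frac\mu{p_j}-\mu(\ln K+2+2\delta\ln d)\\&\ge H_K(\mathbf p)-\ln2+\mu\ln\mu-2-2\delta\ln d.\end{aligned}$$
Finally, $\mu\ln\mu\ge-1/e$ and $\ln2+1/e+2<4$. ∎

### A.3 Proof of Lemma 2

**Counts and Privacy.** `MERGE` and `OCOMPACT` preserve total counts, and cells beyond the current prefix stay in the array. This proves part 1.

Given the plan, each primitive is called on a fixed range of cells, so the traces are fixed. The set $I$ is independent of the data. The threshold $t_k=W/(LB_k)$ is a power of two and is at least $\sqrt W/L\ge1$, so $V_k$ is an integer. Changing one item lowers at most one $\hat h_j$ by 1 and raises at most one by 1. It therefore changes each $V_k$ by at most 1. The vector $(V_k)_k$ has sensitivity at most $\ell\le L$, which proves part 2.

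**Block Sizes.** Let $t=\log_2B_{k+1}\ge2$. By minimality, $\varphi(t-1)<2\varphi_k$, and by (3), $\varphi(t)\le2\varphi(t-1)$. Since the sequence ends at $B_\ell$, we also have $\varphi(L/2)<2\varphi_\ell$. Therefore,
$$2\varphi_k\le\varphi_{k+1}\le4\varphi_k,\qquad\varphi(L)\le4\varphi_\ell,\qquad\sum_{k=0}^\ell\varphi_k\le2\varphi(L)\le2L\varphi(1).\tag{5}$$

Put $U_k=\sum_j\min\{h_j,W/B_k\}$. We claim that
$$\sum_{k=0}^\ell\varphi_kU_k=O\big(W\varphi(1+\Phi(A))\big).\tag{6}$$
For $h_j>0$, let $u_j=\log_2(W/h_j)$. Item $j$ contributes $h_j\sum_k\varphi_k\min\{1,2^{u_j}/B_k\}$. By (3) and (5), the terms with $\log_2B_k\le2u_j$ sum to at most $2\varphi(2u_j)\le4\varphi(u_j)$. Each other term is at most $\varphi(1)B_k^{-1/2}\log_2B_k$. These sum to $O(\varphi(1))$, because the $B_k$ are distinct powers of two.

Thus item $j$ contributes $O(h_j\varphi(1+u_j))$. Apply Jensen's inequality with weights $h_j/W$, putting any remaining weight on $u=0$. Together with (3), this gives (6).

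**Predicted Lengths.** The variables $\hat h_j\sim\mathrm{Bin}(h_j,1/L)$ are independent. For integers $a\ge0$ and $t\ge1$, we have $\min\{a,t\}\ge t(1-(1-1/t)^a)$. Hence
$$\mathbb E\min\{\hat h_j,t_k\}\ge t_k\big(1-e^{-h_j/(Lt_k)}\big)\ge\tfrac12\min\{h_j/L,t_k\}.$$
The function $\min\{\cdot,t_k\}$ is also concave and 1-Lipschitz. Therefore,
$$\frac{U_k}{2L}\le\mathbb EV_k\le\frac{U_k}L,\qquad\mathbb V[V_k]\le\frac WL.$$
By (2), for large $n$,
$$\mathbb Ew_{k+1}\le2U_k+2L^2\sqrt W+W/L\le2U_k+2W/L.\tag{7}$$

Call the run *good* if $2L(V_k+Z_k)+W/L\ge U_k$ for all $k<\ell$. A failure at level $k$ requires $V_k+Z_k$ to lie more than $W/(2L^2)$ below its mean. Its variance is at most $3L^2W$. By Chebyshev's inequality and a union bound, the run fails to be good with probability at most $12L^7/W\le1/L$.

In a good run, $w_{k+1}\ge U_k$ for all $k<\ell$, by induction and $W\ge U_0\ge U_1\ge\cdots$. Suppose that all records lie in the first $w_k$ cells before level $k$, as they do for $k=0$. There are at most $W/B_k$ blocks, so item $j$ has at most $\min\{h_j,W/B_k\}$ records after merging. After compaction, all records lie in the first $U_k$ cells, and hence in the first $w_{k+1}$ cells if $k<\ell$. Thus $S_A\le U_\ell$ in a good run. Since $S_A\le W$ always,
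$$\mathbb ES_A\le U_\ell+W/L.\tag{8}$$

**Cost.** Steps 1 and 2 have expected cost $O(W+(W/L)(\varphi(L)+\ell))=O(W\varphi(1))$. Level $k$ costs $O(1+\varphi_kw_k)$. By (5) and (7), step 3 has expected cost $O(W\varphi(1)+\sum_k\varphi_kU_k)$. By (5) and (8), $\varphi(L)\,\mathbb ES_A\le4\varphi_\ell U_\ell+W\varphi(1)$. Part 3 now follows from (6). ∎

### A.4 Proof of Theorem 2

**Mixing.** We use the following standard fact. Let $P$ provide $a$-DP on a finite range $\Omega$, and let $Q(\mathbf x)$ be within total variation distance $\delta_0$ of $P(\mathbf x)$ for all $\mathbf x$. Suppose that $\xi=\delta_0|\Omega|/\pi\le1/2$. Then the mixture $(1-\pi)Q+\pi\,\mathrm{Unif}(\Omega)$ provides $(a+3\xi)$-DP.

Indeed, the corresponding mixture of $P$ provides $a$-DP and gives every point mass at least $\pi/|\Omega|$. The ratio of the two mixtures therefore lies in $[1-\xi,1+\xi]$ at every point, and $\ln\frac{1+\xi}{1-\xi}\le3\xi$.

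**Overflow.** The event $m_0<S$ requires $Z<-n/L$. By (2), whatever happened in steps 1–3, its probability is at most
$$\delta_0:=\exp\Big(-\frac{\eta n}{WL}\Big)\le\exp\Big(-\frac{n^{1-3c/4}}L\Big).\tag{9}$$
If $\zeta=0$ and $m_0\ge S$, then $c_j=nf_j$ for all $j$ by Lemma 2(1). In that case, $\mathbf o$ equals the ideal output $\mathbf o^*$ given by $o_j^*=\mathrm{clip}(nf_j+Z'_j;n)$.

The range of $(m,\mathbf o)$ has size $(N+1)(n+1)^d=\exp(O(n^{1-c}\log n))$. With $\pi=n^{-3}$, (9) gives $3\xi\le\eta$ for large $n$. The same holds for the smaller range of $\mathbf o$.

**DP.** The vector $\mathbf o^*$ provides $\alpha$-DP. By the mixing fact, $\mathbf o$ provides $(\alpha+\eta)$-DP, and $\alpha+\eta\le\epsilon_E$.

**FODP.** The traces are determined by the addresses, the plans, and $m$. In particular, they depend on $\zeta$ only through $m$. It suffices to compose three releases.

1. *The hash function and the addresses.* Given $g$, changing $x_i$ affects only $y_i$. The likelihood ratio is at most
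$$\frac{1-\rho+\rho/b}{\rho/b}=1+b\Delta\le K(\Delta)(1+\Delta)=e^\Delta.$$
2. *The plans.* Given the addresses, the position of every user is fixed. Neighboring databases give arrays that differ in one cell of one segment. By Lemma 2(2), this release provides $\eta$-DP.
3. *The pair $(m,\mathbf o)$.* Given the addresses and plans, each compressed segment is a deterministic function of its inputs. Only one segment differs, so $S$ has sensitivity at most $W$. Thus $(m_0,\mathbf o^*)$ provides $(\eta+\alpha)$-DP. By (9) and the mixing fact, $(m,\mathbf o)$ provides $(2\eta+\alpha)$-DP.

The total is $\Delta+3\eta+\alpha=\epsilon_I$.

**Robustness.** The other users' messages are their inputs. These are the same fixed values in both neighboring databases, so revealing them changes neither guarantee. ∎

### A.5 Proof of Theorem 3

Let $v(a)$ be the variance of $\mathrm{Geo}(a/2)$, so that $\sigma^2=v(\epsilon_E)$. We have $\mathbf o=\mathbf o^*$ except with probability $n^{-3}+\delta_0\le2n^{-3}$. Clipping does not increase the error, and $|\hat f_j-f_j|\le1$ always. The loss is therefore at most
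$$d\,v(\alpha)/n^2+2d/n^3.$$
By (2), $|(\ln v)'(a)|=\frac12\coth(a/4)\le2/a+1/2$. Since $\epsilon_E\ge1/\ln n$ and $\eta\le n^{-c/8}$, we get $v(\alpha)=(1+o(1))\sigma^2$. Finally, $\sigma^2\ge2e^{-\epsilon_E/2}\ge2n^{-1/2}$, so the second term is $o(\sigma^2d/n^2)$. ∎

### A.6 Proof of Lemma 3

At most $b$ segments contain a bot or two different addresses. Each has $\Phi\le\ln W$, so together they contribute at most $bW\ln W/N\le n^{-c/2}\ln W\le1$ to $\bar\Phi$.

For $y\in[b]$, let $F_y=\sum_{j:g(j)=y}f_j$ and
$$q_y(j)=\frac{f_j}2+\frac{f_j\,\mathbf 1[g(j)=y]}{2F_y},$$
where the second term is omitted if $F_y=0$. Then $\sum_jq_y(j)\le1$. For a full segment $A$ whose users all have address $y$, Gibbs' inequality gives
$$W\Phi(A)\le\sum_{i\in A}\ln\frac1{q_y(x_i)}.$$
Every term $\ln(1/q_{y_i}(x_i))$ is nonnegative and $N\ge n$, so
$$\bar\Phi\le1+\frac1n\sum_{i=1}^n\ln\frac1{q_{y_i}(x_i)}.$$

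Fix a user $i$ with $x_i=j$, and put $\lambda_j=\ln(1+1/(bf_j))$. The choice between the two alternatives in step 1 is independent of $g$.

- If the hash value is chosen, the user's term is at most $\ln2+\ln(F_{g(j)}/f_j)$. Universality gives $\mathbb EF_{g(j)}\le f_j+1/b$. By Jensen's inequality, the term has expectation at most $\ln2+\lambda_j$.
- If the uniform address is chosen, the term is at most $\ln2+\ln(1/f_j)\le\ln2+\lambda_j+\ln b$.

The second case has probability $\rho$, and $\rho\ln b\le\Delta/(1+\Delta)\le1$. Averaging over users gives $\mathbb E\bar\Phi\le H_b(\mathbf f)+2+\ln2$. ∎

### A.7 Proof of Theorem 4

Steps 1, 2, 4, and 6 cost $O(n+b+d)=O(n)$. By Lemma 2(3), Jensen's inequality, and Lemma 3, both the expected cost of step 3 and $\varphi(L)\,\mathbb ES$ are
$$O\big(N\varphi(1+\mathbb E\bar\Phi)\big)=O\big(n\varphi(1+H_b(\mathbf f))\big).$$
Step 5 costs $O(N+(m+d)\varphi(L))$. By (2),
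$$\mathbb Em\le\mathbb ES+W/\eta+\lceil n/L\rceil+Nn^{-3}=\mathbb ES+O(n/L).$$
We also have $d=O(n/L)$ and $\varphi(L)\le L\varphi(1)$. The total expected cost is thus $O(n\varphi(1+H_b(\mathbf f)))$.

If $K(\Delta)\le n^{1-c}$, then $b\ge K(\Delta)/2$, and Lemma 1(2) gives $H_b\le H_{K(\Delta)}+\ln2$. Otherwise $b\ge d$, and Lemma 1(3) gives $H_b\le\ln2$. The theorem follows from (3). ∎

### A.8 Proof of Theorem 5

Consider first the thresholded list computed from the exact counts. For one item, the outputs on counts $t$ and $t+1$ satisfy the $\alpha/2$-DP inequality if $t\ge1$. For $t=0$, their total variation distance is at most $\Pr[Z'_j\ge\theta]\le\delta/4$. Neighboring databases differ in two counts, so this ideal list provides $(\alpha,\delta/2)$-DP.

The actual list equals the ideal list unless $m_0<S$. By (9), this gives the claimed distance. Replacing an $(a,\delta/2)$-DP release by one within distance $\delta_0$ gives $(a,\delta/2+(1+e^a)\delta_0)$-DP. For $a\le\ln n$ and large $n$, the second parameter is at most $\delta$.

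Applying this with $a=\alpha$ proves DP. Applying it with $a=\alpha+\eta$ to the pair of $m_0$ and the list, given the addresses and plans, bounds the third release in Appendix A.4. The traces are determined by the three releases, so composition proves FODP. The cost analysis is that of Appendix A.7, without the terms involving $d$ and without its last paragraph. ∎

### A.9 Proof of Lemma 4

Fix an execution with the given trace. Call each assignment of a set to a location a *version*, including the initial assignments. Draw an edge from a version to each version that is copied from it or formed from it by a union. Then $i\in C_j$ if and only if a path leads from the initial version of input cell $i$ to the final version of output cell $j$.

Call a version *useful* if it has a path to the final version of some output cell. For each useful register version, choose one useful successor. Following these choices from a useful register version leads to a first write, which we call its *target*. A read is useful if the version that it creates is useful, and it has the target of that version.

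**The targets determine the sets.** The trace tells us which memory version each read accesses. For each useful read, join that memory version to the version written by its target. Paths in this reduced graph come from paths in the original graph. Moreover, every useful memory version other than a final output version has an edge to a later useful memory version. Thus, if $i\in C_j$, the reduced graph has a path from input $i$ to some final output version. The sets $C_1,\dots,C_d$ are disjoint, so this output is $j$. Hence the reduced graph determines all the sets.

**Encoding the targets.** Call a write *pending* from just after the first read that targets it until it is executed. At every moment in this interval, some register holds a version with that target. Each version has one target, so at most $r$ writes are pending at once. We can therefore color these intervals with colors $1,\dots,r$ so that overlapping intervals have different colors.

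Label each useful read with the color of its target, each write targeted by a read with its own color, and every other access with $0$. The target of a useful read is then the next write with the same label. The labels determine $(C_1,\dots,C_d)$, and there are at most $(r+1)^T$ labelings. ∎

### A.10 Proof of Theorem 6

The input cell of every counted user must be read, so $T\ge n-\Lambda$.

Let $\tau$ be the memory trace and $\mathbf C=(C_1,\dots,C_d)$. For every fixed value of the other inputs $\mathbf x_{-i}$, the input $x_i$ has distribution $\mathbf p$, and the map from $x_i$ to $\tau$ provides $(\epsilon,\delta)$-LDP. By the chain rule and Theorem 1,
$$H(\mathbf x\mid\tau)\ge\sum_{i=1}^nH(x_i\mid\tau,\mathbf x_{-i})\ge n\big(H_{K(\epsilon)}(\mathbf p)-4-2\delta\ln d\big).$$
On the other hand, $\mathbf C$ determines the inputs of all but $\Lambda$ users. By Lemma 4,
$$H(\mathbf x\mid\tau)\le H(\mathbf C\mid\tau)+H(\mathbf x\mid\mathbf C)\le\ln(r+1)\cdot\mathbb ET+\mathbb E\Lambda\cdot\ln d.$$
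Combining the two inequalities proves the theorem. ∎

### A.11 Proof of Corollary 1

Write $K=K(\epsilon_I)$. Since $d\le n$, Theorem 6 gives
$$\mathbb ET\ge\max\Big\{\frac n2,\ \frac{n(H_K(\mathbf p)-7)}{\ln(r+1)}\Big\}.$$
This is the required lower bound.

Algorithm 2 moves records whole and adds counts only for equal items, so it is a counting algorithm. It loses users only if $\zeta=1$ or $m_0<S$, and hence $\mathbb E\Lambda\le2n^{-2}$. The function $\ln K(\cdot)$ is nondecreasing and 1-Lipschitz. By Lemma 1(1) and (2),
$$\mathbb EH_{K(\Delta)}(\mathbf f)\le H_{K(\Delta)}(\mathbf p)\le H_K(\mathbf p)+\epsilon_E.$$
Theorem 4 now gives the upper bound, with $\varphi(t)=1+t/\log_2r$ for accesses and $\varphi(t)=t$ for runtime.

For the worst case, Lemma 1(3) bounds $H_K(\mathbf f)$ by $\ln(1+d/K)$ on every input, and the uniform $\mathbf p$ attains this value in the lower bound. It differs from $(\ln d-\epsilon_I+\ln(1+\epsilon_I))_+$ by at most $\ln2$. ∎

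### A.12 Proof of Corollary 2

In case 1, apply Theorem 6 with $\epsilon=\delta=0$ and the uniform distribution. This gives $\mathbb ET=\Omega(n\log d)$, and $\mathbb ET$ is the same on every input.

In case 2, pure DP implies that a trace with positive probability on one input has positive probability on all $d^n$ inputs. Since $\Lambda=0$, different inputs give different tuples $(C_1,\dots,C_d)$. By Lemma 4, every possible trace satisfies $(r+1)^T\ge d^n$. ∎
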